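# SPATIALLY ADAPTIVE DENSITY ESTIMATION BY AVERAGED SHIFTED PROJECTION KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging a wavelet projection kernel of order $m$ over shifts of its grid raises the order to $2m$ when the resolution is the same everywhere. We show that this gain can be combined with full spatial adaptivity. For every bounded, compactly supported orthonormal wavelet of order $m$ and every dimension $d$, we construct an equally weighted average of tree-structured projection estimators, with trees chosen from a separate part of the sample. For bounded densities on the torus it attains the minimax $L_2$ rate $n^{-2s/(2s+d)}$, with no logarithmic loss, simultaneously over all Besov balls $B^s_{p,\infty}$ with $d(1/p-1/2)_+<s<2m$. In the Haar case it is an average of histograms.

The limit $2m$ cannot be raised when the kernel is independent of the observations to which it is applied. Ordinary cycle spinning does not achieve the same result: for $d=1$, $p<2$ and $s>m$ in the above range, cycle-spun hard or soft thresholding loses a power of $n$ for every choice of nonrandom level-dependent thresholds.

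*Key words and phrases:* Artin–Rees lemma, averaged shifted histogram, Besov space, bias reduction, cycle spinning, density estimation, forests, projection kernel, spatial adaptation, wavelets.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on the torus $\mathbb T^d=(R/Z)^d$. Functions on $\mathbb T^d$ are identified with periodic functions on $R^d$, and $\|\cdot\|$ is the norm of $L_2(\mathbb T^d)$. We ask how accurate an estimator

$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x,X_i)\tag{1.1}$$

can be when $K$ is an average of wavelet projection kernels of a fixed order.

Fix a real, bounded, compactly supported orthonormal scaling function and its wavelet $\psi$. Assume that $\psi$ has order $m$, that is, $\int x^l\psi(x)dx$ vanishes for $0\le l<m$ but not for $l=m$. Let $\psi^e$, $e\in\{0,1\}^d\setminus\{0\}$, be the tensor product wavelets.

Let $\mathcal D_j$, $j\ge0$, be the set of dyadic cubes of side $2^{-j}$ in $Q_0=[0,1)^d$. A cube $Q$ has level $j_Q$ and lower corner $x_Q$. For $Q\in\mathcal D_j$ and a shift $\theta\in\mathbb T^d$, let $\psi^e_{Q,\theta}$ be the periodization of $2^{jd/2}\psi^e(2^j(x-\theta-x_Q))$. For each $\theta$, these functions and the constant $1$ form an orthonormal basis.

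A *tree* is a finite, possibly empty, set $T$ of dyadic cubes that contains all ancestors of its members. Its projection kernel is

$$K_{\theta,T}(x,y)=1+\sum_{Q\in T}\sum_e\psi^e_{Q,\theta}(x)\psi^e_{Q,\theta}(y).\tag{1.2}$$

A random pair $(\theta,T)$ with $E|T|<\infty$ defines an *averaged kernel* and its *size*,

$$K=EK_{\theta,T},\qquad |K|=E|T|.\tag{1.3}$$

We call $K$ *uniformly shifted* if $\theta$ is uniform on $\mathbb T^d$.

For $d=1$ and $T$ consisting of all cubes up to a given level, (1.3) is the averaged shifted kernel of Huang (1999), which extends the averaged shifted histogram of Scott (1985). Huang proved that averaging removes the leading bias term without inflating the variance. The fully averaged kernel is the autocorrelation of the scaling function and has order $2m$ (Saito and Beylkin (1993)). It gives a linear estimator, however, and linear estimators are not rate optimal over Besov balls with $p<2$ (Donoho, Johnstone, Kerkyacharian and Picard (1996)). These spatially inhomogeneous classes are the main reason for using wavelets.

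The usual way to combine averaging with spatial adaptation is the cycle spinning of Coifman and Donoho (1995). Huang noted that the evidence for its bias reduction came mostly from simulation. See Bruce, Gao and Stuetzle (1999) for further experiments and Liu and Moulin (2003) for a bound on the risk reduction.

Later work treats the two benefits separately. Averaging over data-independent partitions is known to improve rates for Hölder smoothness between one and two (Arlot and Genuer (2014); Hang (2019); Mourtada, Gaïffas and Scornet (2020)). Randrianarisoa (2022) treats Hölder densities by Bayesian ensembles of shifted trees. Single adaptive trees handle inhomogeneous smoothness, but only up to their own order (Donoho (1997); Cohen, Dahmen, Daubechies and DeVore (2001); Xu, Ghosh and Tan (2026)). Vu and Watson (2026) obtain forest rates over classes defined through a given mixture of projections. We know of no earlier result showing that an average of projection estimators of order $m$ is minimax when $p<2$ and $s>m$.

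The following heuristic shows why the two benefits conflict. An averaged histogram with local bin width $h(x)$ has bias close to $(h^2f')'/12$. Near a sharp feature, $h$ must change by a constant factor over a distance of order $h$. The bias there is then of order $h$ rather than $h^2$. Our remedy is to let a small fraction of the trees keep large cells over the feature, in proportions that make the errors of different levels cancel.

We prove three results.

1. An equally weighted average of $n$ kernels (1.2), chosen from $2n$ further observations, attains the rate $n^{-2s/(2s+d)}$ over the bounded densities of every Besov ball with $0<p\le\infty$ and $d(1/p-1/2)_+<s<2m$ (Theorem 5.3).
2. No averaged kernel independent of $X_1,\dots,X_n$ converges faster than $n^{-4m/(4m+d)}$ at any positive nonconstant $C^m$ density (Theorem 6.1).
3. For $d=1$, $p<2$ and $\max(m,1/p-1/2)<s<2m$, cycle-spun hard or soft thresholding with nonrandom thresholds misses the minimax rate by a power of $n$ (Theorem 6.2).

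The rate in the first result is also attained by wavelets of higher order, and we use such an estimator as a pilot to select the trees. What is new is that the class (1.3) contains kernels this accurate (Theorem 4.1), and that they can be found from the data.

Section 2 collects notation and basic facts. Section 3 constructs averaged kernels with prescribed local resolution, and Section 4 bounds their bias over Besov balls. The estimator is given in Section 5. Section 6 contains the two lower bounds.

## 2. Preliminaries

Constants $c,C>0$ may depend on the wavelets, on $d$ and on fixed parameters such as $s,p,M$. They never depend on $n$ or on a level.

To describe smoothness, fix an auxiliary periodized orthonormal wavelet basis $\{1,\chi_{j,k}\}$. Its generators are compactly supported, of class $C^{2m}$, and have at least $2m$ vanishing moments. The index $k$ includes the wavelet type. Put $\beta_{j,k}=\langle f,\chi_{j,k}\rangle$ and $\delta=(1/p-1/2)_+$.

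**Definition 2.1.** For $s>0$, $0<p\le\infty$ and $M>1$, the class $\mathcal F(s,p,M)$ consists of the densities $f\le M$ with

$$\|\beta_{j,\cdot}\|_{\ell_p}\le M2^{-j(s+d/2-d/p)},\qquad j\ge0 .$$

For a sufficiently regular auxiliary basis this is the usual description of a ball of $B^s_{p,\infty}$ (Triebel (2008)). The minimax risk over it is classically at least $cn^{-2s/(2s+d)}$. For $p>2$ we have $\mathcal F(s,p,M)\subset\mathcal F(s,2,CM)$, so upper bounds need only be proved for $p\le2$.

We use the same letter for a kernel and its integral operator. An averaged kernel satisfies $0\le K\le I$, and hence $I-K$ is a contraction.

**Proposition 2.2.** *If $K$ is an averaged kernel and $f\le M$, then*

$$E\|\hat f_K-f\|^2=\|f-Kf\|^2+\frac1n\Big(\iint K^2(x,y)f(y)\,dx\,dy-\|Kf\|^2\Big)\le\|f-Kf\|^2+\frac{2^dM|K|}{n}.$$

**Proof.** The equality is the decomposition into bias and variance. The variance is at most $Mn^{-1}\iint(K-1)^2$. Now use Jensen's inequality and $\iint(K_{\theta,T}-1)^2=(2^d-1)|T|$. ∎

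For locally integrable $f,F$ and bounded $v$ on $R^d$, define

$$W_j^ef(t)=\int f(t+2^{-j}u)\psi^e(u)du,\qquad W_j^{e*}F(x)=\int F(x-2^{-j}u)\psi^e(u)du,$$

$$L_j[v]f=\sum_eW_j^{e*}(v\,W_j^ef).$$

For periodic $f$ and $Q\in\mathcal D_j$ we have $\langle f,\psi^e_{Q,\theta}\rangle=2^{-jd/2}W^e_jf(\theta+x_Q)$. Thus, if $v$ is also periodic,

$$\int_{\mathbb T^d}\sum_{Q\in\mathcal D_j}\sum_e v(\theta+x_Q)\langle f,\psi^e_{Q,\theta}\rangle\psi^e_{Q,\theta}\,d\theta=L_j[v]f.\tag{2.1}$$

In particular, for $f\in L_2(\mathbb T^d)$,

$$\sum_{j\ge0}L_j[1]f=f-\int f,\qquad\sum_{j\ge0}\sum_e\|W_j^ef\|^2=\Big\|f-\int f\Big\|^2.\tag{2.2}$$

Let $Q^*\subset R^d$ be the concentric enlargement of $Q$ by a fixed factor. We take the factor so large that, for all $l\ge j_Q$, the values of $L_l[v]f$ on $Q$ depend only on the values of $v$ and $f$ on $Q^*$. Put

$$b_Q(f)=\inf\{\|f-q\|_{L_2(Q^*)}:\ q\text{ a polynomial of total degree}<2m\}.$$

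The next bound is standard.

**Proposition 2.3.** *If $p\le2$, $d\delta<s<2m$ and $f\in\mathcal F(s,p,M)$, then*

$$\Big(\sum_{Q\in\mathcal D_j}b_Q(f)^p\Big)^{1/p}\le C2^{-j(s-d\delta)}.$$

**Proof.** Write $f=1+\sum_lf_l$ with $f_l=\sum_k\beta_{l,k}\chi_{l,k}$. Call $k$ adjacent to $Q$ if the support of $\chi_{l,k}$ meets $Q^*$.

Let $l\le j$. By Taylor's formula, $b_Q(f_l)$ is at most $C2^{-(j-l)(2m+d/2)}$ times the largest adjacent $|\beta_{l,k}|$. Each $k$ is adjacent to $O(2^{(j-l)d})$ cubes. Hence the $\ell_p$ norm of $(b_Q(f_l))_{Q\in\mathcal D_j}$ is at most $C2^{-(j-l)(2m-d\delta)}2^{-l(s-d\delta)}$.

Let $l>j$. Then $b_Q(f_l)$ is at most $C$ times the $\ell_2$ norm of the adjacent coefficients, which is at most their $\ell_p$ norm. Each $k$ is adjacent to $O(1)$ cubes. Hence the $\ell_p$ norm of $(b_Q(f_l))_Q$ is at most $C2^{-l(s-d\delta)}$.

Both bounds decay geometrically away from $l=j$. Sum them, after taking $p$th powers if $p<1$. ∎

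## 3. Averaged Kernels with Variable Resolution

The operator $L_j[v]$ annihilates polynomials of degree less than $2m$ when $v$ is constant. For general $v$ it annihilates only those of degree less than $m$. We first show that the defect can be cancelled exactly by a bounded number of neighboring levels.

We use two facts from algebra. The ring $\mathcal O$ of germs of holomorphic functions at $0\in\mathbb C^d$ is Noetherian (Hörmander (1990), Chapter 6). If $\mathfrak m$ is an ideal of a Noetherian ring and $\mathcal M$ is a submodule of a finitely generated module $\mathcal E$, then $\mathcal M\cap\mathfrak m^N\mathcal E\subset\mathfrak m\mathcal M$ for some $N$. This is a form of the Artin–Rees lemma (Atiyah and Macdonald (1969), Chapter 10).

**Proposition 3.1.** *There are real Schwartz functions $\mu_0,\dots,\mu_R$ on $R^d$ and an integer $N\ge0$ with the following properties, where $\mu_{i,j}(x)=2^{jd}\mu_i(2^jx)$.*

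(a) *The numbers $c_i=\int\mu_i$ satisfy $c(z):=\sum_{i=0}^Rc_iz^i=\prod_{r=2m}^{2m+N}(z-2^{-r})$.*

(b) *For every bounded measurable $a$ and every $j$, the operator*

$$H_j[a]=\sum_{i=0}^RL_{j+i}[\mu_{i,j}*a]$$

*annihilates all polynomials of total degree less than $2m$.*

**Proof.** For a multi-index $\alpha$ with $|\alpha|<2m$, let

$$k_\alpha(u)=\sum_e\psi^e(u)\int(w-u)^\alpha\psi^e(w)dw,\qquad k_{\alpha,j}(u)=2^{j(d-|\alpha|)}k_\alpha(2^ju).$$

Expanding a polynomial $q$ of degree less than $2m$ about $x$ gives

$$L_j[v]q(x)=\sum_{|\alpha|<2m}\frac{\partial^\alpha q(x)}{\alpha!}\,(k_{\alpha,j}*v)(x).\tag{3.1}$$

A monomial in $(u,w)$ of degree less than $2m$ has degree less than $m$ in $u$ or in $w$. Therefore $\int u^{\alpha'}k_\alpha(u)du=0$ when $|\alpha|+|\alpha'|<2m$. So the Taylor series of the Fourier transform $\hat k_\alpha$, an entire function, contains only monomials $\xi^{\alpha'}$ with $|\alpha|+|\alpha'|\ge2m$.

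Let $\mathfrak m\subset\mathcal O$ be the ideal of germs vanishing at $0$. Let $\mathcal E$ be the free $\mathcal O$-module of vectors $(G_\alpha)_{|\alpha|<2m}$, and define

$$(\Delta G)_\alpha(\xi)=2^{-|\alpha|}G_\alpha(\xi/2).$$

For $S=(\hat k_\alpha)_\alpha$ we have $\Delta^iS=(\hat k_{\alpha,i})_\alpha$. Let $\mathcal M$ be the submodule generated by all $\Delta^iS$, $i\ge0$. Take $N$ from the Artin–Rees lemma and define $c(z)$ by the product in (a).

The map $\Delta$ multiplies the monomial $\xi^{\alpha'}$ in component $\alpha$ by $2^{-|\alpha|-|\alpha'|}$. Hence $c(\Delta)S$ contains only monomials with $|\alpha|+|\alpha'|>2m+N$, and these have $|\alpha'|>N$. It follows that $c(\Delta)S\in\mathcal M\cap\mathfrak m^N\mathcal E\subset\mathfrak m\mathcal M$. Thus there are $R\ge\deg c$ and $h_0,\dots,h_R\in\mathfrak m$ such that, near $\xi=0$,

$$\sum_{i=0}^R(c_i-h_i(\xi))\,\hat k_{\alpha,i}(\xi)=0\quad\text{for all }|\alpha|<2m .$$

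Let $\hat\mu_i$ be $c_i-h_i$ times a smooth cutoff on $R^d$. We use the same cutoff for all $i$, equal to one at $0$ and compactly supported where the identity holds. Then $\int\mu_i=c_i$ and $\sum_ik_{\alpha,i}*\mu_i=0$. Both relations persist when each $\mu_i$ is replaced by its real part. Dilation gives $\sum_ik_{\alpha,j+i}*\mu_{i,j}=0$, and (b) follows from (3.1). ∎

The weights in Proposition 3.1 have both signs. The next theorem combines them so that they become the probabilities of a random tree. The number $\nu_Q$ is, roughly, the number of cells to be spent near $Q$.

**Theorem 3.2.** *Let $\tau,\kappa>0$ satisfy $\vartheta:=\tau(d+2\kappa)<2m$. Let $\nu_Q\ge0$ be given for all dyadic cubes, with finitely many nonzero and $\nu_{Q_0}>0$. Then there is a uniformly shifted averaged kernel $K$ such that, for every integer $J\ge0$ and every $f\in L_2(\mathbb T^d)$,*

$$|K|\le C\Big(2^{Jd}+\sum_Q2^{\kappa(j_Q-J)_+}\nu_Q\Big),\tag{3.2}$$

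$$\|f-Kf\|\le\frac{C\|f\|}{(1+\nu_{Q_0})^{\tau}}+C\sum_{j\ge0}\Big(\sum_{Q\in\mathcal D_j}\frac{b_Q(f)^2}{(1+\nu_Q)^{2\tau}}\Big)^{1/2}.\tag{3.3}$$

*The constant $C$ depends only on the wavelet, $d$, $\tau$ and $\kappa$.*

**Proof.** We use a parameter $\varepsilon\in(0,1]$, which is fixed in Step 3. Until then no constant depends on it.

*Step 1. A target profile.* For a cube $Q$ of level $l$ and for $j\ge-R$, put

$$G^Q_j(x)=g_{j-l}\,\big(1+\varepsilon2^{\min(j,l)}\,\mathrm{dist}(x,x_Q)\big)^{-d-\kappa},\qquad g_i=\begin{cases}2^{-\kappa i},&i\le0,\\2^{-(d+2\kappa)i},&i\ge0,\end{cases}$$

where dist is the distance on the torus. Let $z_j=\sum_Q\nu_QG_j^Q>0$. The following inequalities hold for each $G^Q$, and therefore for the sum:

$$2^{-d-2\kappa}\le\frac{z_{j+1}(x)}{z_j(x)}\le2^{-\kappa},\qquad(1+\varepsilon|u|)^{-d-\kappa}\le\frac{z_j(x-2^{-j}u)}{z_j(x)}\le(1+\varepsilon|u|)^{d+\kappa}.\tag{3.4}$$

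Let $\omega(z)=(1+z)^{-\tau}$ and $\gamma(z)=-z\omega'(z)=\tau z(1+z)^{-\tau-1}$. Direct calculation and the convexity of $\omega$ give

$$\gamma\le\tau\omega,\qquad\gamma\le1-\omega\le\tau z,\qquad-\tau\le\frac{d\log\gamma}{d\log z}\le1.\tag{3.5}$$

Write $\omega_j=\omega(z_j)$ and $\gamma_j=\gamma(z_j)$. Our aim is to omit a cube of level $j$ located at $t$ with probability close to $\omega_j(t)$.

Integrate the last relation in (3.5), and also $d\omega/d\log z=-\gamma$, over the ranges allowed by (3.4). With $A=(d+\kappa)(1+\tau)$ this yields

$$|\omega_{j+k}(x)-\omega_j(x)|+\gamma_{j+k}(x)\le C2^{\vartheta k}\gamma_j(x),\qquad k\ge0,\tag{3.6}$$

$$|\omega_j(x-2^{-j}u)-\omega_j(x)|+|\gamma_j(x-2^{-j}u)-\gamma_j(x)|\le2\{(1+\varepsilon|u|)^A-1\}\gamma_j(x).\tag{3.7}$$

*Step 2. Correcting the profile.* The roots of $c$ are simple and lie in $(0,2^{-2m}]$. So, for large $|z|$, we have $1/c(z)=\sum_{k\ge0}w_kz^{-k}$ with $|w_k|\le C2^{-2mk}$. Define

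$$a_j=\sum_{k\ge0}w_k\omega_{j+k}\quad(j\ge-R),\qquad v_l=\sum_{i=0}^R\mu_{i,l-i}*a_{l-i}\quad(l\ge0).$$

Since $\gamma\le\tau\omega$ and $\vartheta<2m$, (3.6) gives $|a_j|\le C\omega_j$. Then (3.7) gives

$$|\mu_{i,j}*a_j|\le C\omega_j.\tag{3.8}$$

Comparing coefficients in $c(z)\cdot(1/c(z))=1$ shows that $\sum_ic_ia_{l-i}=\omega_l$. Hence, writing $j=l-i$,

$$v_l(t)-\omega_l(t)=\sum_{i=0}^R\sum_{k\ge0}w_k\int\mu_i(u)\{\omega_{j+k}(t-2^{-j}u)-\omega_{j+k}(t)\}du .$$

We bound the difference in braces in two ways. The first applies (3.6) at both points and then (3.7) at level $j$. The second applies (3.7) at level $j+k$ and then (3.6). Together they give the bound

$$C2^{\vartheta k}\min\{(1+|u|)^A,\ (1+\varepsilon2^k|u|)^A-1\}\,\gamma_j(t).$$

Also $\gamma_{l-i}\le C\gamma_l$ for $0\le i\le R$, by (3.4) and (3.5). Since $\sum_k|w_k|2^{\vartheta k}<\infty$ and the $\mu_i$ are Schwartz functions, dominated convergence gives

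$$|v_l(t)-\omega_l(t)|\le\eta(\varepsilon)\gamma_l(t),\qquad\eta(\varepsilon)\to0\ \text{ as }\varepsilon\to0.\tag{3.9}$$

The function $\eta$ does not depend on $l$, $t$ or the numbers $\nu_Q$.

*Step 3. The random tree.* If $\eta(\varepsilon)\le\min(1,1/\tau)$, then (3.5) and (3.9) imply

$$0\le v_l\le1,\qquad1-v_l\le2\tau z_l.\tag{3.10}$$

Suppose that $|t'-t|\le\sqrt d\,2^{-l}$ and that $(1+\varepsilon\sqrt d)^{d+\kappa}\le2^{\kappa/2}$. By (3.4), the ratio $z_{l+1}(t')/z_l(t)$ lies between $2^{-d-3\kappa}$ and $2^{-\kappa/2}$. By (3.5),

$$\omega_{l+1}(t')-\omega_l(t)\ge(1-2^{-\kappa/2})\gamma_l(t),\qquad\gamma_{l+1}(t')\le C\gamma_l(t).$$

By (3.9) we may now fix $\varepsilon$ so small that (3.10) holds and $v_{l+1}(t')\ge v_l(t)$ for all such $t,t'$.

Let $\theta$ be uniform on $\mathbb T^d$ and let $U$ be an independent uniform variable on $(0,1)$. Set

$$T=\{Q:\ v_{j_Q}(\theta+x_Q)<U\}.$$

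By the monotonicity just proved, $T$ contains the ancestors of its members. Its expected size is $\sum_j2^{jd}\int(1-v_j)$. The levels $j\le J$ contribute at most $C2^{Jd}$. For $j>J$, use (3.10) and

$$2^{jd}\int_{\mathbb T^d}G_j^Q\le\begin{cases}C2^{\kappa(j_Q-j)},&j\le j_Q,\\C2^{-2\kappa(j-j_Q)},&j\ge j_Q.\end{cases}$$

Summing over $j>J$ shows that $T$ is almost surely finite and that $K=EK_{\theta,T}$ satisfies (3.2).

*Step 4. The bias.* Given $\theta$, the cube $Q$ is omitted with probability $v_{j_Q}(\theta+x_Q)$. By (2.1), $f-Kf=\sum_{l\ge0}L_l[v_l]f$ in $L_2$. Insert the definition of $v_l$ and group the terms by $j=l-i$:

$$f-Kf=\sum_{j=-R}^{-1}\ \sum_{i=-j}^RL_{j+i}[\mu_{i,j}*a_j]f+\sum_{j\ge0}H_j[a_j]f.\tag{3.11}$$

The regrouping is valid because corresponding partial sums differ by a bounded number of terms. These tend to zero by (3.8) and (2.2).

For $j<0$ we have $z_j\ge z_0\ge c\nu_{Q_0}$. By (3.8), the double sum in (3.11) has norm at most $C(1+\nu_{Q_0})^{-\tau}\|f\|$.

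Now let $j\ge0$ and $Q\in\mathcal D_j$. Since $z_j(x_Q)\ge\nu_Q$, (3.4) and (3.8) give $|\mu_{i,j}*a_j|\le C(1+\nu_Q)^{-\tau}$ on $Q^*$. By Proposition 3.1, $H_j[a_j]f=H_j[a_j](f-q)$ for every polynomial $q$ of degree less than $2m$. Minkowski's inequality then yields

$$\|H_j[a_j]f\|_{L_2(Q)}\le C(1+\nu_Q)^{-\tau}b_Q(f).$$

Summing the squares over $Q\in\mathcal D_j$, and then the norms over $j$, proves (3.3). ∎

## 4. Asymptotic Bias

We now choose the numbers $\nu_Q$. Allocating a geometrically decreasing number of terms to the fine levels is a familiar device (Birgé and Massart (2000)). Here the allocation within each level must also be graded, because (3.3) damps each local error rather than removing it.

**Theorem 4.1.** *Let $0<p\le\infty$ and $d\delta<s<2m$. For every $f\in\mathcal F(s,p,M)$ and every integer $J\ge0$ there is a uniformly shifted averaged kernel $K$ with*

$$|K|\le C2^{Jd},\qquad\|f-Kf\|\le C2^{-Js},$$

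*where $C$ does not depend on $f$ or $J$.*

**Proof.** We may assume $p\le2$. Choose $\tau$ with $s<\tau d<2m$. Then choose $\kappa\in(0,1/2)$ so small that, with $\tau'=(1-\kappa)\tau$,

$$\tau(d+2\kappa)<2m,\qquad(d-2\kappa)\tau'>s,\qquad2\kappa\delta<s-d\delta.$$

In particular $\tau'>\delta$. Let $N_j=2^{Jd-2\kappa|j-J|}$. Rank the cubes of $\mathcal D_j$ by decreasing $b_Q(f)$. For the cube of rank $r$, set

$$\nu_Q=(N_j/r)^{1-\kappa}\quad\text{if }r\le N_j,\qquad\nu_Q=0\quad\text{otherwise.}$$

Finitely many $\nu_Q$ are nonzero, and $\nu_{Q_0}=N_0^{1-\kappa}\ge1$. Let $K$ be the kernel of Theorem 3.2. Since $\sum_{Q\in\mathcal D_j}\nu_Q\le N_j/\kappa$, (3.2) gives $|K|\le C2^{Jd}$.

The first term of (3.3) is at most $CN_0^{-\tau'}\le C2^{-Js}$. For the other terms, let $b_{(r)}$ be the ranked values at level $j$ and let $B_j$ be their $\ell_p$ norm. From $b_{(r)}\le r^{-1/p}B_j$ we get $b_{(r)}^2\le b_{(r)}^pB_j^{2-p}r^{-2\delta}$. So the $j$th term of the sum in (3.3) is at most

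$$B_j\max_{1\le r\le2^{jd}}r^{-\delta}\min\{1,(r/N_j)^{\tau'}\}.$$

By Proposition 2.3, $B_j\le C2^{-j(s-d\delta)}$. For $j\le J$ the $j$th term is therefore at most

$$B_j2^{jd(\tau'-\delta)}N_j^{-\tau'}\le C2^{-Js}\,2^{-(J-j)\{(d-2\kappa)\tau'-s\}}.$$

For $j>J$ it is at most

$$B_jN_j^{-\delta}\le C2^{-Js}\,2^{-(j-J)(s-d\delta-2\kappa\delta)}.$$

Both series are geometric, and their sums are at most $C2^{-Js}$. ∎

**Example 1.** (Haar wavelets.) Here $m=1$. The estimator based on $K_{\theta,T}$ is the histogram on the shifted partition obtained by splitting every cube of $T$ into its $2^d$ children. Theorem 4.1 says that averages of such histograms, with $N$ cells on average, can have bias $O(N^{-s/d})$ for all $d\delta<s<2$. In this range they match the approximation rate of adaptive piecewise linear functions.

## 5. An Adaptive Averaged Shifted Kernel Estimator

The kernel of Theorem 4.1 depends on $f$, $s$ and $p$. We now select one from the data, using the construction above only as a benchmark. Suppose that $3n$ observations are available, $n\ge3$. We use $2n$ of them for a pilot estimator and call the others $X_1,\dots,X_n$.

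The pilot combines level-dependent thresholds, in the manner of Delyon and Juditsky (1996), with hold-out selection. Results of this type are known (see, e.g., Birgé (2014)). We include a proof that covers our full range of parameters.

**Proposition 5.1.** *There is an estimator $g$, based on $2n$ observations and not depending on $s,p,M$, such that $\sup_{\mathcal F(s,p,M)}E\|g-f\|^2\le Cn^{-2s/(2s+d)}$ whenever $d\delta<s<2m$.*

**Proof.** Let $\hat\beta_{j,k}$ be the empirical coefficients from the first $n$ observations, and let $J_n$ be the largest integer with $2^{J_nd}\le n$. For $0\le J\le J_n$, form the wavelet series that keeps the constant term, all $\hat\beta_{j,k}$ with $j\le J$, and those with $J<j\le J_n$ and $|\hat\beta_{j,k}|>t_j=(j-J)^2/\sqrt n$. Truncate its values to $[0,\log n]$ and call the result $g_J$. We may assume that $p\le2$ and $\log n\ge M$, so truncation does not increase the error.

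Let $J$ be the largest integer with $2^{J(2s+d)}\le n$. The levels $j\le J$ contribute at most $C2^{Jd}/n$ to the risk of $g_J$.

For $J<j\le J_n$, put $Z=\hat\beta_{j,k}-\beta_{j,k}$. Bernstein's inequality gives $P(\sqrt n|Z|>u)\le Ce^{-cu}$. The squared error of the thresholded coefficient is at most $9t_j^{2-p}|\beta_{j,k}|^p+9Z^21\{|Z|>t_j/2\}$. So level $j$ contributes at most

$$C\frac{2^{Jd}}n\Big\{(j-J)^42^{-(j-J)p(s-d\delta)}+2^{(j-J)d}e^{-c(j-J)^2}\Big\},$$

and these terms sum to at most $C2^{Jd}/n$.

For $j>J_n$, boundedness of $f$ gives $|\beta_{j,k}|\le C2^{-jd/2}$, and hence $\sum_k\beta_{j,k}^2\le C2^{-jps}$. These levels contribute at most $Cn^{-ps/d}$. This is at most $Cn^{-2s/(2s+d)}$, because $s>d\delta$ means $p(2s+d)>2d$.

Finally, let $g$ minimize $\|g_{J'}\|^2-2P_ng_{J'}$ over $J'$, where $P_n$ is the empirical measure of the second $n$ observations and $P$ is their law. Then

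$$\|g-f\|^2\le\|g_J-f\|^2+2(P_n-P)(g-g_J).$$

Each $g_{J'}-g_J$ is bounded by $\log n$ and has variance at most $M\|g_{J'}-g_J\|^2$. Bernstein's inequality and a union bound over the $O(\log n)$ candidates give

$$E\max_{J'}\Big\{2(P_n-P)(g_{J'}-g_J)-\tfrac14\|g_{J'}-g_J\|^2\Big\}\le C(\log n)^2/n.$$

Therefore $E\|g-f\|^2\le3E\|g_J-f\|^2+C(\log n)^2/n$. ∎

Given a pilot $g$, draw independent uniform shifts $\theta_1,\dots,\theta_n$ and put $r_0=0$. For $b=1,\dots,n$, let

$$T_b\in\arg\min_T\big\{\|r_{b-1}+g-K_{\theta_b,T}\,g\|^2+|T|\big\},\qquad r_b=r_{b-1}+g-K_{\theta_b,T_b}\,g,\tag{5.1}$$

with ties broken by a fixed enumeration of the trees. A minimizer exists because there are finitely many trees of each size. The proposed estimator is

$$\hat f=\hat f_{\hat K},\qquad\hat K=\frac1n\sum_{b=1}^nK_{\theta_b,T_b}.\tag{5.2}$$

Up to a constant, the criterion in (5.1) equals

$$\sum_{Q\in T}\Big\{1-\sum_e\langle g,\psi^e_{Q,\theta_b}\rangle\langle g+2r_{b-1},\psi^e_{Q,\theta_b}\rangle\Big\}.$$

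It is additive over cubes, so each step is an ordinary tree pruning problem. The term $r_{b-1}$ makes each tree offset the estimated bias of the earlier ones. The analysis follows the greedy argument of Jones (1992).

**Theorem 5.2.** *Let $f\le M$ and let $g$ be any $L_2$-valued pilot independent of $X_1,\dots,X_n$. For every uniformly shifted averaged kernel $K$, the estimator* (5.2) *satisfies*

$$E\|\hat f-f\|^2\le C\Big\{E\|g-f\|^2+\|f-Kf\|^2+\frac{1+|K|}n\Big\},$$

*where $C$ depends only on $d$ and $M$.*

**Proof.** First condition on $g$. Put $\rho=\|g-Kg\|$, $V=\|g\|^2+|K|$ and

$$x_b^2=E\Big(\|r_b\|^2+\sum_{a\le b}|T_a|\Big).$$

Let $(\theta,T)$ be the pair defining $K$. Compare $T_b$ with a tree drawn from the conditional law of $T$ given $\theta=\theta_b$. Since $\theta_b$ is uniform and independent of $r_{b-1}$,

$$E(\|r_b\|^2+|T_b|)\le E\|r_{b-1}\|^2+2E\langle r_{b-1},g-Kg\rangle+V.$$

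Thus $x_b^2\le(x_{b-1}+\rho)^2+V$, and induction gives $x_b\le b\rho+\sqrt{bV}$. Now $g-\hat Kg=r_n/n$ and $|\hat K|=n^{-1}\sum_b|T_b|$. Hence

$$E\Big(\|g-\hat Kg\|^2+\frac{|\hat K|}n\Big)=\frac{x_n^2}{n^2}\le2\rho^2+\frac{2V}n.$$

Because $I-K$ and $I-\hat K$ are contractions,

$$\|f-\hat Kf\|\le\|f-g\|+\|g-\hat Kg\|,\qquad\rho\le\|f-g\|+\|f-Kf\|.$$

Also $\|g\|^2\le2\|g-f\|^2+2M$. Apply Proposition 2.2 conditionally on $\hat K$ and take expectations. ∎

**Theorem 5.3.** *Let $\hat f$ be the estimator* (5.2) *with the pilot of Proposition* 5.1. *It does not depend on $s$, $p$ or $M$. For all $M>1$, $0<p\le\infty$ and $d(1/p-1/2)_+<s<2m$,*

$$\sup_{f\in\mathcal F(s,p,M)}E\|\hat f-f\|^2\le Cn^{-2s/(2s+d)}.$$

**Proof.** In Theorem 5.2, use the kernel of Theorem 4.1 with $2^J\asymp n^{1/(2s+d)}$. ∎

**Example 1.** (continued) For the Haar wavelet, $\hat f$ is the arithmetic mean of $n$ ordinary histograms of $X_1,\dots,X_n$. It is nonnegative and integrates to one. It is adaptively rate minimax for $d\delta<s<2$ in every dimension.

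**Example 2.** (Daubechies wavelets.) The wavelet with four filter coefficients has $m=2$ and is not continuously differentiable. With it, $\hat f$ is adaptively rate minimax for $d\delta<s<4$. No smoothness of $\psi$ was used above.

## 6. Efficiency

We compare (5.2) with other uses of the same wavelet. The first result shows that the limit $2m$ cannot be raised, even by an oracle that knows $f$.

**Theorem 6.1.** *Let $f\in C^m(\mathbb T^d)$ be a positive nonconstant density. There is $c=c(f)>0$ such that, for all large $n$,*

$$\inf_KE\|\hat f_K-f\|^2\ge cn^{-4m/(4m+d)},\qquad\inf_{\theta,T}E\|\hat f_{K_{\theta,T}}-f\|^2\ge cn^{-2m/(2m+d)},$$

*where the first infimum is over all averaged kernels. The same bounds hold for random kernels of these forms that are independent of $X_1,\dots,X_n$.*

**Proof.** Since $f$ is periodic and nonconstant, some $|\partial_i^mf|$ is bounded away from zero on an open cube. Let $e$ be the $i$th unit vector. By Taylor's formula, for all large $j$ and every $\theta$, at least $c2^{jd}$ cubes $Q\in\mathcal D_j$ satisfy $|\langle f,\psi^e_{Q,\theta}\rangle|\ge c2^{-j(m+d/2)}$. Moreover,

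$$\langle f-Kf,f\rangle=E\sum_{Q\notin T}\sum_{e'}\langle f,\psi^{e'}_{Q,\theta}\rangle^2 .$$

So either $\langle f-Kf,f\rangle\ge c2^{-2mj}$ or $E|T\cap\mathcal D_j|\ge c2^{jd}$.

In the first case, $\|f-Kf\|^2\ge c2^{-4mj}$ by the Cauchy–Schwarz inequality. For a single projection we have the stronger bound $\|f-Kf\|^2=\langle f-Kf,f\rangle\ge c2^{-2mj}$.

In the second case, let $\Pi$ be the orthogonal projection onto the Fourier modes $k\in Z^d$ with $|k|_\infty\le C_02^j$. For $Q\in\mathcal D_j$, the quantity $\|\Pi\psi^e_{Q,\theta}\|^2$ is a Riemann sum for $\int_{|\xi|_\infty\le C_0}|\hat\psi^e(2\pi\xi)|^2d\xi$. It therefore exceeds $1/2$ for a suitable $C_0$ and all large $j$. Hence

$$c2^{jd}\le\mathrm{tr}(K\Pi)\le\Big(\iint K^2\Big)^{1/2}(\mathrm{rank}\,\Pi)^{1/2},$$

which gives $\iint K^2\ge c2^{jd}$. Since $\min f>0$, the variance in Proposition 2.2 is at least $c2^{jd}/n$ for large $j$.

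Take $2^j\asymp n^{1/(4m+d)}$ for the first bound and $2^j\asymp n^{1/(2m+d)}$ for the second. The last assertion follows by conditioning. ∎

We turn to cycle spinning, with $d=1$. Let $Y_j(t)=W_jf(t)+Z_j(t)$ be the empirical version of $W_jf(t)$. If $f\le M$, then

$$EZ_j(t)^2\le M2^j/n,\qquad EZ_j(t)^4\le C(2^j/n)^2\ \text{ when }2^j\le n.\tag{6.1}$$

Let $\eta_j$ be hard or soft thresholding at $\lambda_j\in[0,\infty]$, with $\lambda_j=\infty$ for all but finitely many $j$. Threshold the empirical coefficients of level $j$ at $2^{-j/2}\lambda_j$ and average over a uniform shift. As in (2.1), the resulting estimator is

$$\tilde f=1+\sum_{j\ge0}W_j^*\eta_j(Y_j).$$

**Theorem 6.2.** *Let $d=1$, $0<p<2$, $\max(m,\delta)<s<2m$ and $M>1$. Put*

$$\sigma=\max\{m+p(s-m)/2,\ s-\delta\},$$

*so that $m<\sigma<s$. For all large $n$ and all nonrandom thresholds, which may depend on $n,s,p,M$,*

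$$\sup_{f\in\mathcal F(s,p,M)}E\|\tilde f-f\|^2\ge cn^{-2\sigma/(2\sigma+1)}.$$

**Proof.** Young's inequality for $l\le j$ and Taylor's formula for $l>j$ give

$$\|W_l\chi_{j,k}\|_1\le C2^{-j/2}2^{-m(l-j)_+}.\tag{6.2}$$

Fix a smooth periodic $u_0$ with mean zero that coincides on $[1/8,7/8]$ with a polynomial of exact degree $m$. Take it so small that $f_\zeta=1+\zeta u_0$ lies in $\mathcal F(s,p,M)$ and exceeds $1/2$ for $1\le\zeta\le2$. Let $j_0$ be a large constant. There is $a>0$ such that

$$|W_ju_0|=2a2^{-jm}\quad\text{on }[1/4,3/4],\qquad j\ge j_0.$$

Let $J$ be the largest integer with $2^{J(2\sigma+1)}\le c_0n$, where the small constant $c_0$ is chosen below.

*Case 1: $\lambda_j\ge a2^{-jm}$ for some $j_0\le j\le J$.* We show that the bias is large. Let $f=1+u$ with $u=b\sum_{k=1}^N\chi_{j,C_1k}$. Here $C_1$ is an integer so large that the functions $W_j\chi_{j,C_1k}$ have disjoint supports, and

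$$(N,b)=\begin{cases}\big(\lfloor2^{j(1-p(s-m))}\rfloor,\ a'2^{-j(m+1/2)}\big),&s\le m+1/p,\\ \big(1,\ a'2^{-j(s-\delta)}\big),&s>m+1/p.\end{cases}$$

We have $C_1N\le2^j$ because $j_0$ is large. For a small constant $a'$, the density $f$ lies in $\mathcal F(s,p,M)$ and $|W_ju|\le\lambda_j/2$. The convolution of two nonzero compactly supported functions is nonzero, so

$$\|W_ju\|^2\asymp\|u\|^2=Nb^2\asymp2^{-2j\sigma}.$$

Both thresholding rules satisfy $\{y-\eta_l(y+Z)\}y\ge-|Zy|$. If $|y|\le\lambda_l/2$, they also satisfy $\{y-\eta_l(y+Z)\}y\ge y^2-2|Zy|$. By (2.2), (6.1) and (6.2),

$$E\langle f-\tilde f,u\rangle\ge\|W_ju\|^2-C\sum_l(2^l/n)^{1/2}\|W_lu\|_1\ge cNb^2-CNb/\sqrt n .$$

Now $nb^2\ge cn2^{-j(2\sigma+1)}\ge c/c_0$. For small $c_0$ the right side is therefore at least $c\|u\|^2$. Hence $E\|\tilde f-f\|^2\ge c\|u\|^2\ge c2^{-2J\sigma}$, as required.

*Case 2: $\lambda_j<a2^{-jm}$ for all $j_0\le j\le J$.* We show that the variance is large at some $f_\zeta$. Let $i=J-i_0$, where $i_0$ is a large constant. At least $c2^i$ of the wavelets $\chi=\chi_{i,k}$ are supported in $[3/8,5/8]$. For each of them, (2.2) gives

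$$\langle\tilde f,\chi\rangle=\text{const}+\frac1n\sum_{r=1}^n\chi(X_r)+\sum_j\langle e_j,W_j\chi\rangle,\tag{6.3}$$

where

$$e_j=\eta_j(y_j+Z_j)-\eta_j(y_j)-Z_j,\qquad y_j=\zeta W_ju_0.$$

The middle term of (6.3) has standard deviation at least $(2n)^{-1/2}$. We show that the last term is smaller.

For both rules,

$$|e_j|\le|Z_j|+|y_j|\,1\{|Z_j|\ge||y_j|-\lambda_j|\}.$$

Put $\varsigma_j=(2^j/n)^{1/2}$. If $2^j\le n$, then (6.1) and the substitution $x=|y_j(t)|-\lambda_j$ give

$$\int_1^2(E_\zeta e_j(t)^2)^{1/2}d\zeta\le C\varsigma_j+C\int_R\min(1,\varsigma_j^2/x^2)dx\le C\varsigma_j.\tag{6.4}$$

If $2^j>n$, the same bound holds because $|y_j|\le C\le C\varsigma_j$.

A better bound holds for $j_0\le j\le J$. In that range $W_j\chi$ is supported in $[1/4,3/4]$. On this interval $e_j=0$ unless $|Z_j|>a2^{-jm}$, and then $|e_j|\le5|Z_j|$. By (6.1),

$$(E_\zeta e_j(t)^2)^{1/2}\le C\varsigma_j\,(2^{J(2m+1)}/n)^{1/2}=o(1)\,\varsigma_j,\tag{6.5}$$

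since $\sigma>m$.

Use (6.4) for $j<j_0$ and for $j>J$, and (6.5) otherwise. By Minkowski's inequality and (6.2), the root mean square of the last term of (6.3), averaged over $\zeta$, is at most

$$Cn^{-1/2}\{2^{(j_0-i)/2}+o(1)+2^{-(m-1/2)i_0}\}.$$

For large $i_0$ and $n$ this is less than $\frac12(2n)^{-1/2}$. Therefore $\int_1^2\mathrm{Var}_\zeta\langle\tilde f,\chi\rangle\,d\zeta\ge1/(8n)$. Summing over the orthonormal functions $\chi$ shows that some $f_\zeta$ has risk at least $c2^J/n\ge cn^{-2\sigma/(2\sigma+1)}$. ∎

Table 6.1 illustrates Theorems 5.3, 6.1 and 6.2.

Table 6.1. Exponent $\rho$ in the maximal risk $n^{-\rho}$, for $d=1$ and $p=1$

| Estimator | Haar, $s=3/2$ | Daubechies $m=2$, $s=3$ |
|---|---|---|
| One projection kernel, chosen by an oracle | at most $2/3$ | at most $4/5$ |
| Cycle-spun thresholding, nonrandom thresholds | at most $5/7$ | at most $5/6$ |
| Estimator (5.2) | $3/4$ | $6/7$ |
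| Minimax | $3/4$ | $6/7$ |

These comparisons concern rates under $L_2$ loss on the torus, and the constants obtained from Proposition 3.1 are not explicit. We have not determined whether a logarithmic factor is needed at the endpoint $s=2m$. Theorem 6.2 is a lower bound only, and it does not cover data-dependent thresholds.
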